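# Optimal Transport with Order Constraints to High Accuracy in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Order constraints ask that $k$ chosen entries of an $m\times n$ transport plan be its $k$ largest, in a prescribed order. Lim, Wynter and Lim solve this problem by ADMM, in time proportional to the inverse accuracy and without returning a feasible plan. We give a randomized algorithm that reaches accuracy $\varepsilon$ in $d^2\,\mathrm{polylog}(d/\varepsilon)$ arithmetic operations, where $d=m+n+k$. For $n\times n$ plans and every $k=O(n)$, this is the input size up to logarithmic factors. The bound contains no condition number. The output is exactly feasible whenever the order constraints can be met with a known margin, which enters the cost only through its logarithm.

## 1. Introduction

Optimal transport (OT) seeks the cheapest coupling of two distributions. When the coupling is to be read by a person, as in text matching or color transfer, one often wants a few entries to stand out. Lim, Wynter and Lim (2022) proposed order constraints for this purpose. Their main result (Theorem 3.3, with Propositions 3.4 and 3.5) is that ADMM reaches objective error $\delta$ in $O(\|D\|_\infty/\delta\cdot mn\log mn)$ operations, where $D$ is the cost matrix.

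This guarantee has three weaknesses. It is polynomial in $1/\delta$. Its constant contains the norm of an optimal multiplier. Its iterates satisfy the marginal constraints and the order constraints separately, and the authors note that no rounding method is available.

We make four contributions: (1) we show that the multiplier can be exponentially large in $k$; (2) we solve the problem to accuracy $\varepsilon=\delta/\|D\|_\infty$ in $\tilde O((m+n+k)^2)$ operations, with polylogarithmic dependence on $1/\varepsilon$; (3) we obtain exact feasibility under a margin condition, which we verify for uniform marginals and chosen entries in distinct rows and columns; and (4) we derive (2) from an $\tilde O(d^2)$ algorithm for dense network programs with $d$ rows and $d$ arbitrary side coefficients.

After the related work, Section 2 states the problem and proves (1). Section 3 reduces (2) and (3) to (4), and Section 4 proves (4). The longer proofs are in the Appendix.

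**Related Work.** Take $m=n$ and $k\le n$, which is the range of $k$ used in the branch-and-bound search of Lim et al. (2022). Plain OT is a minimum-cost flow problem and can be solved in $\tilde O(n^2)$ time (van den Brand et al., 2021). Order constraints destroy the flow structure, but two general tools still apply.

- A cutting-plane method (Lee et al., 2015) over the $k$ chosen entries needs $\tilde O(k)$ flow computations.
- Once the common upper bound on the other entries is fixed, the interior-point method of Lee and Sidford (2015) takes $\tilde O(n^{2.5})$ time.

To our knowledge, the resulting $\tilde O(n^2\min\{k,\sqrt n\})$ is the best high-accuracy bound available from earlier work. We remove the factor $\min\{k,\sqrt n\}$. The recent solver of Jiang, Kyng and Zöcklein (2026) runs in matrix multiplication time in the number of variables, which is $n^2$ here. Tang et al. (2024) treat constrained OT by entropic regularization.

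Several of our ingredients are borrowed. Jiang et al. (2026) take few long steps and compute each by mirror descent in an $\ell_1$ ball of radius linear in the dimension. We follow that plan, but with a radius nearly linear in the number of rows and without forming an inverse. Van den Brand et al. (2021) use expander decompositions to avoid scanning a dense graph repeatedly.

Our inner loop is an extragradient method (Nemirovski, 2004). It samples matrix entries by squared magnitude, as in Carmon et al. (2020). It averages with an anchor point, as in Alacaoglu and Malitsky (2022). It stores the troublesome part of a matrix explicitly, in the spirit of Karmarkar et al. (2025).

## 2. Order Constraints and Their Margin

**Notation.** We write $\mathbf e_p$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $(s)_+=\max(s,0)$. Products and quotients of vectors are entrywise, as are the matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The symbol $\tilde O$ hides powers of $\log(d/\varepsilon)$. We count exact real arithmetic operations, comparisons, evaluations of $\exp$ and $\log$, and uniform random draws.

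**OT with Order Constraints.** Let $a\in\mathbb R^m$ and $b\in\mathbb R^n$ be probability vectors, and let $D\ge0$. Put
$$f(X)=\operatorname{tr}(D^TX),\qquad \operatorname{res}(X)=\|X\mathbf 1-a\|_1+\|X^T\mathbf 1-b\|_1,$$
and $U(a,b)=\{X\ge0:\operatorname{res}(X)=0\}$. Fix $k\ge1$ distinct cells $i_1j_1,\dots,i_kj_k$. Write $X_{[l]}=X_{i_lj_l}$, and let $V$ be the set of remaining cells.

For $0\le\gamma\le1$, let $\mathcal C_\gamma$ be the set of matrices $X$ for which some $t\ge0$ satisfies
$$0\le X_{pq}\le t\ \ (pq\in V),\qquad X_{[1]}\ge t+\gamma,\qquad X_{[l+1]}\ge X_{[l]}+\gamma\ \ (l<k).$$
We call $\gamma$ the margin. The problem of Lim et al. (2022) is
$$f^*=\min\{f(\Pi):\Pi\in U(a,b)\cap\mathcal C_0\}.\tag{1}$$

**Feasibility with a Margin.** Uniform marginals give an inverse-polynomial margin.

**Proposition 2.1.** *Let $a,b$ be uniform, let $m,n\ge2$ with $mn>4$, and let the chosen cells lie in distinct rows and columns. Then $U(a,b)\cap\mathcal C_\gamma\ne\emptyset$ for $\gamma=1/(6kmn)$.*

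*Proof.* Put $s=1/(kmn)$ and
$$\Pi=ab^T+s\sum_{l=1}^k l\,(\mathbf e_{i_l}-a)(\mathbf e_{j_l}-b)^T,\qquad t=\frac{1+s\sum_l l}{mn}.$$
The marginals of $\Pi$ are $a$ and $b$. Its entries in $V$ lie in $[t-sk,t]\subseteq[0,t]$. Finally, $\Pi_{[l]}=t+sl(1-1/m-1/n)$, and $1-1/m-1/n\ge1/6$. ∎

**The Constant in the ADMM Bound.** The convergence theorem of Lim et al. depends on $\|Y^*\|_F$, where $Y^*$ is an optimal multiplier for their splitting $X=Z$. By strong duality,
$$f^*\le f(X)+\|Y^*\|_F\|X-Z\|_F\quad\text{whenever }\operatorname{res}(X)=0,\ Z\in\mathcal C_0.\tag{2}$$

**Proposition 2.2.** *For every $r\ge1$ there is a feasible instance with $m,n,k=O(r)$ and $\|D\|_\infty=1$ in which every optimal multiplier has $\|Y^*\|_F\ge2^r$.*

*Proof.* Form a block-diagonal matrix from the $1\times1$ blocks $(0)$ and $(1)$ and the blocks
$$\begin{pmatrix}i+x_i&i+x_i'&B_i-x_i-x_i'\\ B_i'-x_i&B_i''-x_i'&i+1+x_i+x_i'\end{pmatrix},\qquad 1\le i\le r.$$
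Here the $B$'s are distinct integers above $r+1$. The marginals do not depend on $x,x'$. Take them as $a,b$; normalizing the total mass does not affect the argument.

Choose all block cells, in increasing order of their constant terms. Among the three cells with constant term $i\le r$, put $i+x_i$ first and $i+x_i'$ second. The lowest chosen cell must vanish, so every feasible plan has the displayed form, with
$$x_1\le x_1'\le0,\qquad x_i\le x_i'\le x_{i-1}+x_{i-1}'.$$
Give cost one to the cell $B_r-x_r-x_r'$ and cost zero to all others. Then $x=x'=0$ is optimal.

Let $X$ have $x_i=x_i'=2^{i-1}s$ for a small $s>0$. Obtain $Z$ from $X$ by changing the block $(1)$ to $(1+s)$. Then $Z\in\mathcal C_0$, $\|X-Z\|_F=s$ and $f(X)=f^*-2^rs$. Now apply (2). ∎

## 3. Solving OT with Order Constraints to High Accuracy

**Theorem 3.1.** *Let $d=m+n+k$ and $0<\varepsilon<1$, and suppose (1) is feasible. There are randomized algorithms that do the following with probability at least $1-1/d$.*

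*(i) In $d^2\,\mathrm{polylog}(d/\varepsilon)$ operations, find $X\in\mathcal C_0$ with $\operatorname{res}(X)\le\varepsilon$ and $f(X)\le f^*+\varepsilon\|D\|_\infty$.*

*(ii) Given $\gamma>0$ with $U(a,b)\cap\mathcal C_\gamma\ne\emptyset$, in $d^2\,\mathrm{polylog}(d/(\varepsilon\gamma))$ operations find $\Pi\in U(a,b)\cap\mathcal C_0$ with $f(\Pi)\le f^*+\varepsilon\|D\|_\infty$.*

In the setting of Proposition 2.1, part (ii) gives an exactly feasible plan in $\tilde O((m+n)^2)$ operations.

We reduce (1) to programs of the form
$$\min\{c^Tx:\ Ax=\tfrac12A\mathbf 1,\ 0\le x\le\mathbf 1\}.\tag{3}$$
Here $A$ has full row rank and at most $d$ rows. Its columns are of two kinds.

- A *network column* is $\mathbf e_p-\mathbf e_q$. There is at most one for each pair of rows.
- The *side columns* are arbitrary nonzero real vectors, with at most $d$ nonzero entries in total.

Thus $A$ has at most $d^2$ columns.

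**Theorem 3.2.** *A feasible point of (3) with cost at most $\varepsilon\|c\|_\infty$ above the optimum can be found in $d^2\,\mathrm{polylog}(d/\varepsilon)$ operations, with probability at least $1-d^{-2}$.*

*Proof of Theorem 3.1.* Unless $D=0$, scale so that $\|D\|_\infty=1$. Fix $\gamma\ge0$ with $U(a,b)\cap\mathcal C_\gamma\ne\emptyset$, and let $f_\gamma^*\le1$ be the minimum of $f$ on this set.

For $t\in[0,1]$, let $F(t)$ be the minimum of $f(X)+(2/\varepsilon)\operatorname{res}(X)$ subject to
$$0\le X_{pq}\le t\ \ (pq\in V),\qquad X_{[l]}=X_{[l-1]}+\gamma+z_l,\quad 0\le z_l\le1,$$
where $X_{[0]}=t$. Then $F$ is convex and $\min F\le f^*_\gamma$. Also $F$ is $mn(1+4/\varepsilon)$-Lipschitz: when $t$ changes, keep $z$ and truncate the entries in $V$.

*Evaluating $F(t)$ for $t>0$.* Let $X^\circ$ be the matrix with $X^\circ_{pq}=t/2$ on $V$ and all $z_l=1/2$. Add the redundant bounds $|X_{[l]}-X^\circ_{[l]}|\le k$. Every row or column residual has absolute value at most $\Omega=(m+n)(2k+1)$. Write each residual as $s^+-s^-$, with
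$$0\le s^\pm\le2\big(\Omega+(\pm r^\circ)_+\big),$$
where $r^\circ$ is its value at $X^\circ$. Charge $(2/\varepsilon)(s^++s^-)$ for it. The center of the resulting box satisfies all the equations.

Rescale each variable to $[0,1]$, divide the marginal equations by $t$, and negate those for columns. The cells of $V$ become network columns, and the other variables have at most $5d$ coefficients. Each equation has a private variable, $z_l$ or $s^+$, so the row rank is full. The costs are polynomial in $d/\varepsilon$. Theorem 3.2 therefore gives a matrix attaining $F(t)$ up to any error $\varepsilon'$ that is inverse-polynomial in $d/\varepsilon$.

*Searching over $t$.* Evaluate $F$ at the two trisection points of the current interval, and discard the outer third next to the larger reported value. By convexity, the minimum over the interval rises by at most $\varepsilon'$. After $I=O(\log(d/\varepsilon))$ rounds, $F$ varies by at most $\varepsilon/2$ on the interval, and we evaluate at its midpoint. With $\varepsilon'=\varepsilon/(2I+2)$ this gives $X\in\mathcal C_\gamma$ with $f(X)+(2/\varepsilon)\operatorname{res}(X)\le f_\gamma^*+\varepsilon$. Since $f(X)\ge0$,
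$$f(X)\le f^*_\gamma+\varepsilon,\qquad\operatorname{res}(X)\le\varepsilon.\tag{4}$$
Using Theorem 3.2 with size parameter $\max(5d,2I+1)$ bounds the total failure probability by $1/d$. Taking $\gamma=0$ proves (i).

*Exact feasibility.* Mixing an optimal plan with a plan of margin $\gamma$ shows that $f^*_{\varepsilon\gamma/3}\le f^*+\varepsilon/3$. Apply (4) with margin $\varepsilon\gamma/3$ and accuracy $\varepsilon\gamma/9$.

Now round as in Altschuler et al. (2017). Scale down the overfull rows and then the overfull columns, which removes mass at most $\operatorname{res}(X)$. Add the normalized outer product of the deficits, which has mass at most $2\operatorname{res}(X)$. The result $\Pi$ lies in $U(a,b)$, and $\|\Pi-X\|_1\le\varepsilon\gamma/3$. The margin absorbs this change, so $\Pi\in\mathcal C_0$. Its cost is at most $f^*+\varepsilon/3+\varepsilon/9+\varepsilon/3$. ∎

## 4. Network Programs with Side Constraints

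This section proves Theorem 3.2. Assume $c\neq0$, fix an optimum $x^*$ of (3), and put
$$\Lambda=\lceil\ln(d/\varepsilon)\rceil,\qquad R=d\Lambda^{25},\qquad\alpha=\Lambda^{-5}.$$
By enlarging $d$, at the price of a factor $\mathrm{polylog}(1/\varepsilon)$, we may assume that $\Lambda\le d$ and that $\Lambda$ exceeds a large absolute constant. "With high probability" means with probability at least $1-d^{-C}$, for a fixed $C$ as large as we need.

**Frames.** The algorithm keeps a compressed copy of $A$ with only $\tilde O(d)$ columns, called *ports*. Each scaled column of $A$ is a signed sum of at most two ports. Small errors at the ports can be repaired using the slack $\rho_j=\min(x_j,1-x_j)$ of the current point.

Formally, a *frame* at a feasible point $x$ consists of the following data.

- A length $\ell_j>0$ for each column of $A$.
- A matrix $G$ with one column for each port.
- A matrix $B$ whose rows are indicators of disjoint nonempty sets of ports.
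- A $\{0,\pm1\}$ matrix $E$ and a linear map $Q$.

These must satisfy five conditions.

- **(F1)** $GE=A\operatorname{diag}(\ell)^{-1}$ and $BE=0$. The matrix $E$ has at most two nonzeros per column and at most $d$ per row.
- **(F2)** If $Bh=0$ and $\|h\|_\infty\le1$, then $AQh=Gh$, $|Qh|\le\rho$ and $\|\ell\,Qh\|_1\le R$.
- **(F3)** $\ell_j\rho_j\ge1/d$ for all $j$.
- **(F4)** $\|\ell(x^*-x)\|_1\le R$.
- **(F5)** There are at most $R/2$ ports, and $G$ has at most $R$ nonzeros. Products with $Q$ and $Q^T$ cost $\tilde O(d^2)$.

We need two subroutines, both proved in the Appendix. The first supplies ports.

**Proposition 4.1 (Hubs).** *Let $W$ be a nonempty set of network columns, split into at most $q$ classes. In $\tilde O(d^2)$ operations, with high probability, one can find for each class a family of disjoint sets of rows, called hubs, with these properties.*

*(i) At least half the columns of $W$ are covered, meaning that both their rows lie in one hub of their class.*

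*(ii) Each hub has a linear routing map. It takes a zero-sum vector $h$ supported on the hub to a vector $\varphi$ with*
$$A\varphi=h,\qquad\|\varphi\|_\infty\le\frac{\chi qd}{|W|}\|h\|_\infty,\qquad 1\le\chi=O(\log^7d).$$
*A hub uses only columns of its class, and different hubs use disjoint columns. All the maps, or their transposes, can be applied in $\tilde O(d^2)$ operations in total.*

To *install a hub at length $\lambda$*, we add a port with $G$-column $\mathbf e_p/\lambda$ for each of its rows $p$, and add the indicator of these ports to $B$. On them, $Q$ is the routing map divided by $\lambda$. Each covered column gets length $\lambda$, and its column of $E$ becomes the difference of its two ports.

To *install a side column $j$ at length $\lambda$*, we add one port with $G$-column $A_j/\lambda$ and $Q$-column $\mathbf e_j/\lambda$. We set $\ell_j=\lambda$ and let $E_j$ select this port. Both operations preserve (F1) and the identity in (F2).

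The second subroutine finds a descent direction. It also shows, for a given set of columns, that each one either gains slack along this direction or belongs to a set that contributes little to (F4).

**Proposition 4.2 (Probe).** *Suppose we are given a frame at $x$, a positive number $\Gamma\ge c^T(x-x^*)$ and a nonempty set $W$ of columns. In $\tilde O(d^2)$ operations, with high probability, one can find $y^+,y^-\ge0$, a set $W'\subseteq W$, and $h$ with $Bh=0$ and $\|h\|_\infty\le3$, such that $\Delta=(y^+-y^-)/\ell+Qh$ satisfies:*

*(a) $A\Delta=0$ and $c^T\Delta\le c^T(x^*-x)+\Gamma/2$;*

*(b) $y^+\le2\ell(\mathbf 1-x)$, $y^-\le2\ell x$ and $\|y^++y^-\|_1=O(R\Lambda^3)$;*

*(c) $y_j^++y_j^-\ge R/(\Lambda^5|W|)$ for all $j\in W'$;*

*(d) $\sum_{j\in W\setminus W'}\ell_j|x_j^*-x_j|\le R/\Lambda^2$.*

> **Algorithm 1.** Solver for (3).
>
> Start with $x=\frac12\mathbf 1$, $\Gamma=d^2\|c\|_\infty$ and the initial frame constructed below. Repeat the following round $4\Lambda^6$ times, then return $x$.
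>
> 1. Probe the set of side columns, if there are any. Select all columns of $W'$.
> 2. Let $W$ be the set of network columns. While $W\ne\emptyset$, probe $W$ and proceed as follows.
>    - If $|W'|\le|W|/2$, set $W\leftarrow W'$.
>    - Otherwise apply Proposition 4.1 to $W'$, with one class for each length. Select the covered columns, and let $W$ be the rest of $W'$.
> 3. Set $x\leftarrow x+\alpha\sum\Delta$, summing over the probes of this round. Set $\Gamma\leftarrow(1-\alpha/2)\Gamma$.
> 4. Halve $G$ and $Q$, and double the length of every unselected column. Install each new hub and each selected side column at half the old length of its columns.

**Convergence Analysis.** The size of $W$ at least halves after each probe, so a round has $J=O(\Lambda)$ probes.

**Proposition 4.3.** *If all subroutine calls succeed, Algorithm 1 maintains a feasible $x$, a frame at $x$, and the bound $\Gamma\ge c^T(x-x^*)$.*

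*Proof.* *The initial frame.* Install all side columns at length $2$. Apply Proposition 4.1, with one class, repeatedly to the set $W$ of network columns not yet covered. At most $J_0=\lceil2\log_2d\rceil+1$ applications are needed. Install the hubs of each at length $2J_0\chi d/|W|$.

For $\|h\|_\infty\le1$, each application contributes at most $1/(2J_0)$ to any $|(Qh)_j|$, so $|Qh|\le\rho$. Moreover $\sum_j\ell_j=O(\Lambda^9d)$ and $\ell_j\ge2/d$. This gives (F1)–(F5).

*Sizes.* There are initially $O(\Lambda)$ distinct lengths, and a round multiplies each length by $2$ or $1/2$. Hence $q=O(\Lambda^7)$ throughout. A round adds $O(Jqd)$ ports and nonzeros of $G$. The total is $O(\Lambda^{14}d)$, and $Q$ comes from $\tilde O(1)$ applications of Proposition 4.1. This proves (F5). Step 4 preserves (F1).

*Slack.* Let primes denote values after a round. By (b) and (F2),
$$1-x_j'-\alpha\sum\frac{y_j^++y_j^-}{\ell_j}\ \ge\ 1-x_j-2\alpha\sum\frac{y_j^+}{\ell_j}-3\alpha J\rho_j\ \ge\ (1-7\alpha J)(1-x_j).$$
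The symmetric bound holds for $x'_j$. Therefore
$$\rho_j'\ge\frac{\rho_j}2+\alpha\sum\frac{y_j^++y_j^-}{\ell_j}.\tag{5}$$
With (a), this shows that $x'$ is feasible. It also gives (F3) for unselected columns. For selected columns, (c) gives $\ell_j'\rho_j'\ge\alpha R/(2\Lambda^5d^2)\ge1/d$.

*Routing.* Let $Bh=0$ and $\|h\|_\infty\le1$. The old ports now put at most $\rho_j/2$ on column $j$. The hubs that come from a probe of $W$ use only columns $j\in W'$, and put on each at most
$$\frac2{\ell_j}\cdot\frac{\chi qd}{|W'|}\le\frac{4\chi qd}{\ell_j|W|}\le\frac{\alpha R}{\ell_j\Lambda^5|W|}.$$
By (c), this is at most the term of that probe in (5). A new side port uses $2/\ell_j$, which obeys the same final bound because $|W|\le d$. Thus $|Q'h|\le\rho'$.

The contribution of old ports to $\|\ell\,Qh\|_1$ does not grow, since $Q$ is halved and lengths at most double. New ports add $O(J\chi qd)$ per round. The total is $O(\Lambda^{21}d)\le R$, which proves (F2).

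*Distance to the optimum.* Every unselected column lies in $W\setminus W'$ for some probe. Also $\|\ell\Delta\|_1=O(R\Lambda^3)$ by (b) and (F2). So (d) gives
$$\|\ell'(x^*-x')\|_1\le\frac R2+\frac{2JR}{\Lambda^2}+2\alpha J\cdot O(R\Lambda^3)\le R.$$

*Cost.* By (a), $c^T(x'-x^*)\le(1-\alpha J)\Gamma+\alpha J\Gamma/2\le(1-\alpha/2)\Gamma$. ∎

*Proof of Theorem 3.2.* At the end, $\Gamma\le e^{-2\Lambda}d^2\|c\|_\infty\le\varepsilon\|c\|_\infty$. There are $O(\Lambda^7)$ subroutine calls, each of cost $\tilde O(d^2)$. Since $\Lambda\le d$, a union bound gives the stated probability. ∎

## 5. Conclusions

For $n\times n$ plans with $O(n)$ order constraints, a high-accuracy solution costs no more than reading the input, up to logarithmic factors. The logarithmic exponents are large, and we make no claim of practical speed. We count exact arithmetic operations and have not analyzed bit complexity. The bound is not nearly linear in $mn$ when $m$ and $n$ are far apart or when $k\gg m+n$. Those cases remain open.

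# Appendix

## A. Proofs

Section A.1 constructs the hubs. Section A.2 gives a fast projection, which Section A.3 uses to implement a probe.

### A.1 Hubs

We use Theorem 1.2 of Saranurak and Wang (2019). Given a graph with $N$ edges and a parameter $\phi$, it finds with high probability, in time $O(N\log^4N/\phi)$, a vertex partition whose parts induce subgraphs of conductance at least $\phi$. Only $O(\phi N\log^3N)$ edges join different parts.

*Proof of Proposition 4.1.* View each class as a graph on its own copy of the rows, without isolated vertices. Decompose the disjoint union with $\phi=\Theta(\log^{-3}d)$, so that at most $|W|/4$ edges are cut. To make the failure probability polynomially small in $d$, run this on $\lceil d/|W|\rceil$ disjoint copies and keep the copy with the fewest cut edges.

Let $\deg$ denote degree within a part, and put $\delta_0=|W|/(4qd)\le d$. The hub of a part is its set of vertices with $\deg\ge\delta_0$, if that set is nonempty. The other vertices meet at most $qd\delta_0=|W|/4$ uncut edges. This proves (i).

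For (ii), let $\|h\|_\infty=1$ and $h_0=h$. In stage $i$, send
$$\frac12\left(\frac{h_i(p)}{\deg p}-\frac{h_i(p')}{\deg p'}\right)$$
along every edge $pp'$ of the part, and let $h_{i+1}$ be the demand that remains. The vector $h_i/\deg$ evolves by lazy averaging. Its entries therefore stay within $\pm1/\delta_0$, and each stage puts at most $1/\delta_0$ on an edge.

By Cheeger's inequality, $\sum_ph_i(p)^2/\deg p$ is multiplied by at most $1-\phi^2/4$ in each stage. After $O(\log^7d)$ stages, $\|h_i\|_1\le1/d\le1/\delta_0$. Route this remainder on a spanning tree. Each stage and the tree routing are linear maps that can be applied, or transposed, in time linear in the size of the part. ∎

### A.2 Projections

Given a frame, let $\mathcal N=\{\nu:G\nu=0,\ B\nu=0\}$. Let $P$ be the orthogonal projection onto $\mathcal N^\perp$.

We use Theorem 2.1 and Proposition A.1 of Eberly et al. (2007), in the following case. Let $\mathsf W$ be positive definite of order $s^2$, and let $\mathsf u$ be a stack of $s$ identity matrices of order $s$. Let $\mathsf D$ be diagonal, with $s$ indeterminates each repeated $s$ times consecutively, and put $\mathsf M=\mathsf{DWD}$. Then
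$$\mathsf K=[\mathsf u,\mathsf M\mathsf u,\dots,\mathsf M^{s-1}\mathsf u]$$
is invertible. Further, the inverse of a nonsingular block Hankel matrix with $s\times s$ blocks of order $s$ can be expressed, in $\tilde O(s^4)$ operations, as a difference of two products of block Hankel and block Toeplitz matrices.

**Lemma A.1.** *After $\tilde O(d^2)$ operations of preprocessing, each product with $P$ costs $\tilde O(d^{3/2})$ operations.*

*Proof.* Let $C$ be $G$ stacked on $B$. Suppose $G^T\varphi+B^T\varphi'=0$. Multiplying by $E^T$ gives $A^T\varphi=0$, so $\varphi=0$, and then $\varphi'=0$. Hence $C$ has full row rank, and $P=C^T(CC^T)^{-1}C$.

Pad $CC^T$ with an identity block to a matrix $\mathsf W$ of order $s^2=\tilde O(d)$. A product with $\mathsf W$ costs $\tilde O(d)$. Substitute uniform random reals in $\mathsf D$. Almost surely,
$$\mathsf W^{-1}=\mathsf D\mathsf K(\mathsf K^T\mathsf M\mathsf K)^{-1}\mathsf K^T\mathsf D.$$
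The middle matrix is block Hankel with blocks $\mathsf u^T\mathsf M^i\mathsf u$. Computing them takes $O(s^2)$ products with $\mathsf W$, and the inverse representation takes $\tilde O(s^4)$ more operations.

Afterwards, $\mathsf K$ and $\mathsf K^T$ can be applied with $O(s)$ products with $\mathsf W$. Each structured factor can be applied with $s^2$ convolutions of length $O(s)$. ∎

### A.3 Probes

We now prove Proposition 4.2. Put
$$T=\Lambda^5,\qquad M=R\Lambda^3,\qquad\eta=\frac1{\Lambda M},\qquad K=\frac{\sqrt R}{\Lambda^3},\qquad\beta=\Lambda^{12}.$$
Scale $c$ so that $\Gamma=R/\Lambda^3$, and let $g=c^T(x-x^*)\in[0,\Gamma]$. The probe will take $\tilde O(d)$ steps of amortized cost $\tilde O(d)$, and use only $\tilde O(\sqrt d)$ products with $P$.

**Reduced costs.** Put $\pi=Q^Tc$ and $\bar\pi=(I-P)\pi$. Replace each column $j$ by two *arcs* $j^\pm$, with
$$u_{j^+}=\ell_j(1-x_j),\quad u_{j^-}=\ell_jx_j,\quad E_{j^\pm}=\pm E_j,\quad\bar c_{j^\pm}=\pm(c_j/\ell_j-\pi^TE_j).$$
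By (F3), every capacity $u_e$ is at least $1/d$. For a vector $Y\ge0$ on the arcs and $\nu\in\mathcal N$, put
$$\Delta(Y,\nu)=(Y^+-Y^-)/\ell+Q(\nu-EY).$$
By (F1) and (F2), this vector lies in $\ker A$, and its cost is $\bar c^TY+\bar\pi^T\nu$. If $Y\le su$, then $x+\Delta/(s+\|\nu-EY\|_\infty)$ is feasible. Hence
$$\bar c^TY+\bar\pi^T\nu\ge-\Gamma\,(s+\|\nu-EY\|_\infty)\qquad(0\le Y\le su).\tag{6}$$

Apply (6) with three choices:

- $Y=0$ and $\nu=-\bar\pi$;
- $\nu=0$ and $Y=1/d$ on the arcs with $\bar c_e<0$;
- $\nu=0$ and $Y=u$ on the arcs with $\bar c_e<-R$.

These give, respectively,
$$\|\bar\pi\|_2\le\Gamma,\qquad\sum_e|\bar c_e|\le4d\Gamma\le dR,\qquad\sum_{e:\,\bar c_e<-R}u_e\le1.\tag{7}$$

**States.** Add a second copy of the ports, on which $\bar\pi=0$. Give each new port $i$ two auxiliary arcs, with $E$-columns $\pm\mathbf e_i$, infinite capacity and $\bar c=0$. There are now at most $R$ ports, each meeting at most $2d$ arcs. Let $N=\tilde O(d^2)$ be the number of arcs. Define
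$$S(z_1,z_2)=(-Pz_2,Pz_1).$$
This matrix is skew-symmetric and has operator norm at most one.

A *state* is a pair $s=(\theta,w)$, with $\theta$ indexed by arcs and $w$ by ports. It determines
$$y_e=\min\{u_e,\exp(\theta_e)/N\},\qquad z=Ey+w,\qquad\mu_i=\sum_{e:\,E_{ie}\ne0}y_e.$$
We call $\|y\|_1$ the *mass* and $\mu_i$ the *load* of port $i$. To *shift* a state by $v$ is to add $E^Tv$ to $\theta$ and $v$ to $w$. To *clip* it is to project each $w_i$ onto $[-1,1]$.

Let $\psi_e$ be the antiderivative of $\theta_e\mapsto y_e$ that vanishes at $-\infty$. Put
$$\Phi(s)=\sum_e\psi_e(\theta_e)+\tfrac12\|w\|_2^2,\qquad\operatorname{Br}(s,s')=\Phi(s)-\Phi(s')-\nabla\Phi(s')^T(s-s').$$

**Lemma A.2.**

*(i) Changing $\theta_e$ by $\sigma$ changes $y_e$ by a factor at most $\exp|\sigma|$. If $|\sigma|\le1$, it changes $\psi_e$ by $y_e\sigma+O(y_e\sigma^2)$.*

*(ii) Lowering $\theta_e$ by one lowers $\Phi$ by at least $y_e/2$. Clipping lowers $\Phi$ by at least the $\ell_1$ distance moved.*

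*(iii) For any two states, $\sum_i(z_i-z_i')^2/(1+\mu_i+\mu_i')\le4\operatorname{Br}(s,s')$.*

*(iv) If $0\le y^*\le u$ and $\|y^*\|_1\le R$, then $\Phi(s)\ge\theta^Ty^*+\frac12\|y\|_1-O(R\Lambda)$.*

*Proof.* The function $\ln y_e$ is nondecreasing and 1-Lipschitz in $\theta_e$. This gives (i) and the first claim of (ii). The second claim is the inequality $(w^2-1)/2\ge|w|-1$.

Between $\theta_e$ and $\theta'_e$ we have $\psi_e''\le\max(y_e,y_e')$ almost everywhere. So arc $e$ contributes at least
$$\frac{(y_e-y_e')^2}{2\max(y_e,y_e')}\tag{8}$$
to $\operatorname{Br}(s,s')$. Apply Cauchy–Schwarz at each port. Since an arc meets at most two ports, (iii) follows.

For (iv), suppose $y_e^*>0$ and take $\theta_e'=\ln(Ny_e^*)$. At this point $\psi_e=\psi_e'=y_e^*$, and (8) is at least $y_e/2-y_e^*$. Thus
$$\psi_e(\theta_e)\ge y_e^*\theta_e+y_e/2-y_e^*\ln(Ny_e^*).$$
If $y^*_e=0$, use $\psi_e\ge y_e$ instead. Now sum over the arcs. ∎

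**Sampling.** We keep estimates with $y_e\le\tilde y_e=O(y_e)$, and the corresponding load estimates $\tilde\mu_i$. Lemma A.6 explains how.

To *sample* a state, let $p_e=1$ if $|\bar c_e|>R$. Otherwise let $p_e$ be $\min\{1,\max(\beta\tilde y_e,1/N)\}$, rounded up to a power of two. Independently for each arc, set $\hat y_e=y_e/p_e$ with probability $p_e$, and $\hat y_e=0$ otherwise. Put $\hat z=E\hat y+w$. Then
$$\mathbb E\hat y_e=y_e,\qquad|\hat y_e-y_e|\le1/\beta,\qquad\operatorname{Var}\hat y_e\le y_e/\beta.\tag{9}$$

We also keep a set $L$ of *light* ports. Let $S_L$ be $S$ with all entries outside $L\times L$ set to zero, and let $H=S-S_L$. Both matrices are skew-symmetric. We have $\|S_L\|\le1$, and the rows and columns of $H$ have Euclidean norm at most one.

We estimate $H\hat z$ by a vector $\operatorname{Mul}(\hat z)$. For each port $i$, draw $n_i=\lceil\beta|\hat z_i|\rceil$ independent ports $i'$, with probabilities $p_{i'i}$ proportional to $H_{i'i}^2+1/R$. Each draw adds $H_{i'i}\hat z_i/(n_ip_{i'i})$ to coordinate $i'$.

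Since $p_{i'i}\ge(H_{i'i}^2+1/R)/2$, each draw has magnitude at most $\sqrt R/\beta$. The error $\xi=\operatorname{Mul}(\hat z)-H\hat z$ has mean zero, and for any fixed vector $\varphi$,
$$\operatorname{Var}(\varphi^T\xi)\le2\|\varphi\|_2^2\|\hat z\|_1/\beta.\tag{10}$$

The algorithm freezes the input of $S_L$ at a reference vector $\bar z$ and records the resulting error in a backlog $b$. It keeps two states, called *live* and *anchor*. Throughout, we write
$$\kappa=r-\bar c,\qquad\bar v=S_L\bar z-\bar\pi.$$

> **Algorithm 2.** Probe.
>
> Set both states, and $t,Y,Z,b$, to zero. All ports are light and unmarked. Let $\bar z$ be a sample of the anchor. Set $W'=\emptyset$. Set $r_e=1$ on the arcs of columns in $W$, and $r_e=0$ elsewhere.
>
> Until $t=T$, perform the first of the following passes that applies.
>
> **Mark.** If an unmarked port $i$ has $\tilde\mu_i>K$ in the live state, mark it. Lower the live $\theta_e$ by one on all arcs at $i$.
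>
> **Merge.** Draw a sample $\hat z^0$ of the live state. This pass applies if a light port is marked, or $\|b\|_2\ge1/\Lambda$, or $\|(\hat z^0-\bar z)_L\|_2\ge3K$.
> 1. Replace both states by their midpoint. Shift both by $S_Lb/2$ and clip them.
> 2. Set $b=0$, let $L$ be the set of unmarked ports, and let $\bar z$ be a new sample of the anchor.
>
> **Step.**
> 1. Let $v^0=\bar v+\operatorname{Mul}(\hat z^0)$. Form a trial state from the live state by adding $\eta\kappa$ to $\theta$ and shifting by $\eta v^0$.
> 2. Sample $\hat y,\hat z$ from the trial state, and let $v=\bar v+\operatorname{Mul}(\hat z)$.
> 3. In the live state, add $\eta\kappa$ to $\theta$, shift by $\eta v$, and clip.
> 4. Add $\eta$, $\eta\hat y$, $\eta\hat z$ and $\eta(\hat z-\bar z)_L$ to $t$, $Y$, $Z$ and $b$, respectively.
> 5. For each $j\in W\setminus W'$ with $Y_{j^+}+Y_{j^-}\ge R/|W|$, add $j$ to $W'$. On both its arcs, set $r_e=0$ and lower the live $\theta_e$ by one.

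We argue by induction over the passes. The hypothesis is that both states have mass at most $M$ at the start of each pass. It holds initially, and Lemma A.5 closes the induction.

Sums of the form $\sum\eta(\cdots)$ run over the steps taken so far. In them, $y$ and $z$ belong to the trial state, and $\xi$ is the error in line 2.

**Lemma A.3.** *With high probability, the following hold through every pass up to which the hypothesis holds.*

*(i) Every sample has $\|\hat y\|_1=O(M)$ and $\|\hat z-z\|_2\le K$. Every call of $\operatorname{Mul}$ has error at most $K$ in $\ell_\infty$.*

*(ii) Every state that occurs has mass $O(M)$, satisfies $\|w\|_\infty\le2$, and has load $O(K)$ at each light port. Also $\|v^0\|_\infty,\|v\|_\infty=O(M)$ and $\|b\|_2=O(1/\Lambda)$.*

*(iii) $Y\le(t+1)u$, $\|\sum\eta\xi\|_\infty\le1$, and*
$$\Big|\sum\eta\big[(y-\hat y)^T(\kappa+E^T(\bar v+Hz))+z^T\xi\big]\Big|\le R.\tag{11}$$

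*Proof.* We use Freedman's (1975) inequality in this form. A martingale with increments at most $\lambda$ and total conditional variance at most $\sigma^2$ stays within $O(\sigma\sqrt\Lambda+\lambda\Lambda)$ of its start, except with probability $\exp(-C\Lambda)$. Treat each individual draw as an increment, and stop the run at the first failure of a claimed bound. Before that time Lemma A.5 allows only $\tilde O(d)$ passes, so a union bound over passes, ports and arcs applies.

For (i), consider a state of mass $O(M)$. By (9), $\|\hat y\|_1=O(M)$ and
$$\|\hat z-z\|_2^2=O(\Lambda M/\beta+R\Lambda^2/\beta^2)\le K^2.$$
Then $\|\hat z\|_1=O(M)$. By (10), each coordinate of the product error is $O(\sqrt{\Lambda M/\beta}+\Lambda\sqrt R/\beta)\le K$.

For (ii), these bounds and (7) show that $\bar v$ and $v^0$ are $O(M)$ in $\ell_\infty$. In forming the trial state, $\theta_e$ therefore rises by $O(1/\Lambda)$, except on arcs with $\bar c_e<-R$. Those arcs have total capacity at most one. So the mass and each load at most double, plus one. The same reasoning now applies to $v$ and the new live state.

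A step starts with $\|b\|_2<1/\Lambda$ and adds $O(\eta M)=O(1/\Lambda)$ to it. In a merge, each new $y_e$ is thus at most twice the sum of its two old values. All shifts are $O(1/\Lambda)$ in $\ell_\infty$, which gives $\|w\|_\infty\le2$.

It remains to bound the light loads. At the start of a step the live ones are at most $K$, so they are $O(K)$ during and after it.

Now consider a port that is unmarked at a merge. Its live load is at most $K$. Just after the previous merge, or at the start, the two states were equal. The marks that followed at once lowered each $y_e$ by a factor at most $\exp(2)$, and left this port with live load at most $K$. Its anchor load is therefore at most $8K$, and its load in the new anchor is at most $18K$. These bounds also cover the midpoint at the next merge.

For (iii), equations (9) and (10) give the following bounds.

| Martingale | Total variance | Increments |
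|---|---|---|
| $Y_e-\sum\eta y_e$ | $T\eta u_e/\beta$ | $\eta/\beta$ |
| A coordinate of $\sum\eta\xi$ | $O(T\eta M/\beta)=O(\Lambda^{-8})$ | $O(\eta\sqrt R/\beta)$ |
| The sum in (11) | $O(T\eta M^3/\beta)=O(R^2/\Lambda^2)$ | $O(\sqrt R)$ |

In the first row, use $\eta\le1/d\le u_e$ to bound the deviation by $u_e$. In the last row, arcs with $|\bar c_e|>R$ are evaluated exactly, and all other coefficients are $O(M)$. ∎

We track the quantity
$$\Psi=\Phi(\text{live})+\Phi(\text{anchor})-b^TS_L\bar z+\bar c^TY+\bar\pi^TZ.$$
Let the *gain* $\mathcal G$ be the sum of the following nonnegative amounts:

- the decreases of $\Phi$ caused by marks and by clipping;
- $\frac12\operatorname{Br}(\text{live},\text{trial})$ for each step, with the live state taken before the step;
- $\frac12\mathcal J$ for each merge, where $\mathcal J=\operatorname{Br}(\text{live},\text{mid})+\operatorname{Br}(\text{anchor},\text{mid})$.

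**Lemma A.4.** *After every pass, $\Psi+\mathcal G/2=O(R)$ as an upper bound. The number of marks and merges so far is at most $O(\mathcal G/K)+7\Lambda KT$.*

*Proof.* Initially $\Psi\le2$.

*Steps.* Let $s^0$ be the old live state, $s$ the trial state, and $s^+$ the new live state before clipping. The three-point identity gives
$$\Phi(s^+)-\Phi(s^0)=\eta(y^T\kappa+z^Tv)+\operatorname{Br}(s^+,s)-\operatorname{Br}(s^0,s).$$
By Lemma A.3(i), $\|v-v^0\|_\infty\le\|z-z^0\|_2+4K$. By Lemma A.2(iii), $\|z-z^0\|_2^2\le O(M)\operatorname{Br}(s^0,s)$. So Lemma A.2(i) gives
$$\operatorname{Br}(s^+,s)=O(M\eta^2\|v-v^0\|_\infty^2)\le\tfrac12\operatorname{Br}(s^0,s)+O(\eta K^2).$$
The last terms sum to $O(TK^2)=O(R)$ over all steps.

Since $\bar z^TS_L\bar z=0$, the last three terms of $\Psi$ change by $\eta(\bar c^T\hat y-\hat z^T\bar v)$. Since $H$ is skew-symmetric,
$$y^T\kappa+z^Tv+\bar c^T\hat y-\hat z^T\bar v=r^T\hat y+(y-\hat y)^T(\kappa+E^T(\bar v+Hz))+z^T\xi.$$
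By (11), everything on the right except $r^T\hat y$ contributes at most $R$ in total.

A column of $W$ contributes less than $R/|W|$ to $\sum\eta r^T\hat y$ before the step in which it enters $W'$. In that step each of its arcs contributes at most $\eta y_e+\eta/\beta$. The terms $\eta/\beta$ sum to at most $R$. Lowering $\theta_e$ in line 5 pays for $\eta y_e$, by Lemma A.2(ii), because $s^+$ and $s$ differ by $O(1/\Lambda)$ in each coordinate.

*Merges.* Taking the midpoint lowers $\Psi$ by $\mathcal J$. The vector $S_Lb$ is supported on $L$ and has Euclidean norm $O(1/\Lambda)$. The loads on $L$ are $O(K)$. Hence the two shifts and the reset of $b$ together raise $\Psi$ by at most
$$(z^{\rm mid}-\bar z)^TS_Lb+O(K/\Lambda^2).$$
By Lemmas A.3(i) and A.2(iii),
$$\|(z^{\rm mid}-\bar z)_L\|_2\le K+O(\sqrt{K\mathcal J})=O(K+\mathcal J).$$
So a merge changes $\Psi$ by at most $-\mathcal J/2+O(K/\Lambda)$ before clipping. Summing over all passes,
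$$\Psi+\mathcal G\le O(R)+O(K/\Lambda)\cdot\#\text{merges}.\tag{12}$$

*Counting.* A mark gains $\Omega(K)$ by Lemma A.2(ii). Call the passes after one merge, up to and including the next, an epoch. At most $7\Lambda KT$ epochs increase $t$ by $1/(7\Lambda K)$ or more. Every other epoch gains $\Omega(K)$, whichever condition ended it.

- If a light port is marked, the epoch contains a mark.
- If $\|(\hat z^0-\bar z)_L\|_2\ge3K$, then $\|(z^{\rm live}-z^{\rm anchor})_L\|_2\ge K$. Lemma A.2(iii) gives $\mathcal J=\Omega(K)$.
- If $\|b\|_2\ge1/\Lambda$, some step of the epoch had $\|(\hat z-\bar z)_L\|_2\ge7K$. That step also had $\|(\hat z^0-\bar z)_L\|_2<3K$, so $\|(z-z^0)_L\|_2\ge2K$. Lemma A.2(iii) gives $\operatorname{Br}(s^0,s)=\Omega(K)$.

This proves the count. The last term of (12) is therefore at most $\mathcal G/2+O(TK^2)$, which proves the first claim. ∎

Define $y^*_{j^\pm}=\ell_j\big(\pm(x_j^*-x_j)\big)_+$, and $y^*=0$ on the auxiliary arcs. Let $Z_1$ be the part of $Z$ on the original ports, and put $\nu=(I-P)Z_1$. In expressions involving $\nu$, we restrict $Y$ to the original arcs.

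**Lemma A.5.** *After every pass, both masses, $\mathcal G$ and $\sum\eta r^Ty^*$ are $O(R\Lambda^2)$. Moreover,*
$$\|\nu-EY\|_\infty\le2t+O(\Lambda),\qquad\bar c^TY+\bar\pi^T\nu\le-tg+O(R\Lambda).\tag{13}$$
*In particular, both masses are at most $M$, and there are $\tilde O(\sqrt d)$ marks and merges.*

*Proof.* Taking the midpoint preserves the sum of the two states. In a step,
$$v=S\hat z-\bar\pi-S_L(\hat z-\bar z)+\xi.$$
Each merge restores the accumulated terms $\eta S_L(\hat z-\bar z)$. So the shifts applied to the two states add up to $SZ-t\bar\pi-S_Lb+\sum\eta\xi$. Each $\theta_e$ is lowered at most three times. Therefore, coordinatewise,
$$\theta^{\rm live}+\theta^{\rm anchor}=\sum\eta r-t\bar c+E^T(SZ-t\bar\pi)+O(1).\tag{14}$$

We have $0\le y^*\le u$, and $\|y^*\|_1\le R$ by (F4). By (F1), $Ey^*\in\mathcal N$, so $(Ey^*)^TSZ=0$. Since $\Delta(y^*,Ey^*)=x^*-x$, we also have $\bar c^Ty^*+\bar\pi^TEy^*=-g$. Finally, the bound on light loads gives $|b^TS_L\bar z|=O(K\sqrt R)=O(R)$.

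Apply Lemma A.2(iv) to both states, substitute (14), and use Lemma A.4. This yields
$$\frac{\|y^{\rm live}\|_1+\|y^{\rm anchor}\|_1+\mathcal G}2+\sum\eta r^Ty^*+\big(\bar c^TY+\bar\pi^TZ+tg\big)\le O(R\Lambda).\tag{15}$$
As $\bar\pi^TZ=\bar\pi^T\nu$, the second inequality of (13) follows.

On the two auxiliary arcs of port $i$, the right side of (14) is $\pm(PZ_1)_i+O(1)$. These arcs have infinite capacity, and both masses are $O(M)$. So the left side is at most $2\ln(MN)+O(1)$, and hence $\|PZ_1\|_\infty=O(\Lambda)$. On the original ports, $\nu-EY=\sum\eta w-PZ_1$. This gives the first inequality of (13).

Now apply (6) with $s=t+1$. It shows that the bracket in (15) is at least $-O(\Gamma T)=-O(R\Lambda^2)$. The other terms of (15) are nonnegative, so each is $O(R\Lambda^2)$. For large $\Lambda$ this is less than $M$, which closes the induction. The count of marks and merges follows from Lemma A.4. ∎

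**Lemma A.6.** *With high probability, Algorithm 2 can be run in $\tilde O(d^2)$ operations.*

*Proof.* *Products with $S$.* A merge needs two products. When a port leaves $L$, one more product gives its column of $S$, and hence also its row. There are $\tilde O(\sqrt d)$ products in all, and by Lemma A.1 they cost $\tilde O(d^2)$. We append the new entries of $H$ to tables of prefix sums of squares. Each draw in $\operatorname{Mul}$ then takes logarithmic time.

*Implicit states.* Store each state as
$$\theta=o+\tau\kappa+E^T\zeta,\qquad w=\zeta-\zeta^\circ.$$
A step adds $\eta$ to the scalar $\tau$. A shift changes $\zeta$, and clipping changes $\zeta^\circ$. Lowering $\theta_e$ changes $o_e$. When $r_e$ changes, we adjust $o_e$ in both states so that this change does not alter $\theta_e$. Any single $y_e$ can be evaluated in $O(1)$ operations.

A merge averages $o,\tau,\zeta,\zeta^\circ$. It need only visit the entries of $o$ changed since the previous merge. So each $o_e$ is changed $O(1)$ times in all.

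*Estimates.* Since $\|w\|_\infty\le2$, the vector $\theta$ is within $4$ of $o+\tau\kappa+E^T\zeta^\circ$ in each coordinate. By Lemma A.2(i), it suffices to track the latter vector within $O(1)$. We recompute its entries in three situations.

1. Recompute arc $e$ when $o_e$ or $r_e$ changes. This happens $O(N)$ times.
2. Recompute all arcs at port $i$ when the live $\zeta_i^\circ$ has moved by one since this was last done. Clipping moves $\zeta^\circ$ by at most $\mathcal G$ in total, in $\ell_1$. Averaging moves it by at most half the clipping since the previous merge. This gives $O(d\,\mathcal G)=\tilde O(d^2)$ recomputations.
3. Group the arcs by the integer $l$ with $2^l\le1+|\bar c_e|<2^{l+1}$. Recompute a group when the live $\tau$ has moved by $2^{-l}$ since this was last done. The total variation of $\tau$ is at most $2T$. By (7), this gives $O(T(N+dR))=\tilde O(d^2)$ recomputations.

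A trial state has the same $o$ and $\zeta^\circ$ as the live state, and the same $\tau$ as the next live state. We therefore advance $\tau$ just before sampling it. Each recomputation updates $\tilde y_e$, $p_e$ and at most two load estimates.

*Samples.* Keep the arcs in $O(\Lambda)$ arrays according to $p_e$, and sample each array by geometric skips. By (7), at most $d$ arcs have $|\bar c_e|>R$. So $\sum_ep_e=O(\beta M)$, and with high probability a sample costs $\tilde O(d)$. A call of $\operatorname{Mul}$ makes $O(\beta M)$ draws.

All remaining work in a pass is on sampled arcs or on vectors indexed by ports, and costs $\tilde O(d)$. There are $T/\eta+\tilde O(\sqrt d)=\tilde O(d)$ passes. ∎

*Proof of Proposition 4.2.* Run Algorithm 2 until $t=T$. Return
$$y^\pm=Y^\pm/T,\qquad h=(\nu-EY)/T,$$
and the set $W'$. Then $Bh=0$, and $\|h\|_\infty\le3$ by (13).

The direction is $\Delta=\Delta(Y,\nu)/T$, which lies in $\ker A$. By (13), its cost is at most $-g+O(R/\Lambda^4)\le-g+\Gamma/2$. This is (a).

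Lemma A.3(i) and (iii) give (b). The rule for entering $W'$ gives (c).

On the arcs of columns in $W\setminus W'$, we had $r_e=1$ throughout. So Lemma A.5 gives
$$T\sum_{j\in W\setminus W'}\ell_j|x_j^*-x_j|\le\sum\eta r^Ty^*=O(R\Lambda^2),$$
which implies (d). Lemma A.6 bounds the number of operations. ∎
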